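# THE ORACLE PROPERTY OF THE PENALIZED QUADRATIC INFERENCE FUNCTION WITH HEAVY TAILS AND MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Longitudinal studies often combine many covariates with skewed or heavy-tailed responses. Cho and Qu (2013) showed that the SCAD-penalized quadratic inference function has a local minimizer with the oracle property for $n$ clusters and $p=o(n^{1/4})$ covariates. We determine how fast $p$ can grow for the same estimator. We assume a fixed cluster size, a nondegenerate sub-Gaussian design, a smooth link, a minimum signal size, and $(\log n)^{c_0}\le p\le n/(\log n)^{c_0}$ for an absolute constant $c_0$. The number of non-zero coefficients may be nearly $\sqrt n$ under four error moments, and nearly $\sqrt p$ in general. If the errors have $\nu\in(2,3)$ moments, the oracle property holds for $p=O(n^{(\nu-2)/(\nu-1)})$, and three moments allow $p=o(n^{1/2})$. These exponents are sharp. For conditionally symmetric errors, finite variance suffices over the whole range of $p$. In linear models with symmetric power-law errors of infinite variance, such as multivariate $t$ errors, selection consistency and studentized normality persist for suitably larger signals. With Cauchy errors the standard error is of order $p^{-1/2}$, although fitting the true submodel can be inconsistent.

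*Key words and phrases:* Diverging number of parameters, heavy tails, longitudinal data, oracle property, quadratic inference function, SCAD.

## 1. Introduction

Repeated measurements on a subject are common in medical research, and their dependence is often hard to describe by a likelihood. The generalized estimating equations of Liang and Zeger (1986) use a working correlation instead. The quadratic inference function (QIF) of Qu, Lindsay, and Li (2000) combines several such equations by the generalized method of moments, and gains efficiency when the working correlation is wrong.

To select variables, Cho and Qu (2013) added the SCAD penalty of Fan and Li (2001) to the QIF. For $p=o(n^{1/4})$ covariates and signals of larger order than $\sqrt{p/n}$, they obtained a local minimizer that is sparse and asymptotically normal. Wang et al. (2014) treated additive partial linear models with $o(n^{1/5})$ linear terms.

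The QIF is a continuously updated criterion with $r\asymp p$ moment conditions, so the theory of many moments is also relevant. For asymptotic normality, Newey and Windmeijer (2009) take $r^3/n\to0$ in general, with a fixed number of parameters. Chang, Chen, and Chen (2015) let both dimensions grow and require $r^3n^{2/\nu-1}\to0$ when the scores have $\nu$ moments. Boot and Ligtenberg (2025) allow $r\asymp n$ under symmetry, but study tests at the true parameter rather than estimators. Larger $p$ has been reached for related procedures by Wang, Zhou, and Qu (2012), Fang, Ning, and Li (2020), and Green et al. (2023). The full QIF weight matrix is singular when $r>n$, so that regime calls for a different criterion.

In this paper we keep the estimator of Cho and Qu unchanged and find the trade-off between the dimension and the tails of the response. Under the design, sparsity, and signal conditions of Section 3, and with only two error moments, we expand the estimator with an explicit bias for $p$ up to $n$ divided by a power of $\log n$. The expansion gives the sharp exponent $(\nu-2)/(\nu-1)$ for $2<\nu\le3$, and the bias vanishes under symmetry. With three moments it is the skewness bias identified in fixed dimension by Newey and Smith (2004). The results include ranges in which the sample covariance of the scores diverges in operator norm.

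We also show that irrelevant covariates protect the estimator against heavy tails. Qu and Song (2004) observed that the QIF downweights an outlying cluster. With $r$ scores it can absorb a number of outliers proportional to $r$. In linear models with symmetric power-law errors, this produces a normal limit even when the errors have no variance, or no mean. To our knowledge, neither this effect nor the sharp trade-off has been established before.

Section 2 defines the estimator and Section 3 gives its asymptotic theory. Section 4 shows sharpness and treats Cauchy errors, and Section 5 discusses limitations. The lemmas and proofs are collected in the Appendix.

## 2. Penalized Quadratic Inference Function for Longitudinal Data

Let $(X_i,y_i)$, $i=1,\ldots,n$, be independent and identically distributed clusters. Here $y_i\in\mathbf R^m$, and $X_i$ is an $m\times p$ matrix with rows $X_{ij}^T$. The cluster size $m$ is fixed and $p=p_n$. Given an inverse link $\mu$ and a working variance function $V$, write $\mu_{ij}=\mu(X_{ij}^T\beta)$ and

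$$
e_i(\beta)=\Big(\frac{y_{ij}-\mu_{ij}}{V(\mu_{ij})^{1/2}}\Big)_{j\le m},\qquad
W_i(\beta)=\operatorname{diag}\Big\{\frac{\mu'(X_{ij}^T\beta)}{V(\mu_{ij})^{1/2}}\Big\}_{j\le m}.
$$

Let $M_0=I,M_1,\ldots,M_k$ be fixed basis matrices for the inverse working correlation. The extended score $g_i(\beta)$ stacks the vectors $X_i^TW_i(\beta)M_je_i(\beta)$, $0\le j\le k$, and has dimension $r=(k+1)p$. With $\bar g=n^{-1}\sum_i g_i$ and $\bar C=n^{-1}\sum_i g_ig_i^T$, the QIF and its penalized version are

$$
Q_n(\beta)=n\bar g(\beta)^T\bar C^{-1}(\beta)\bar g(\beta),\qquad
S_n(\beta)=Q_n(\beta)+n\sum_{j=1}^pP_{\lambda_n}(|\beta_j|). \tag{2.1}
$$

The SCAD penalty $P_\lambda(t)$ equals $\lambda t$ on $[0,\lambda]$ and is constant on $[a\lambda,\infty)$, where $a=3.7$.

The true parameter $\beta^*$ has support $s=\{1,\ldots,q\}$, with $q=q_n\ge1$. Functions written without an argument are evaluated at $\beta^*$. We use $\|\cdot\|$ for the Euclidean and operator norms.

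Let $\Gamma$ be the $r\times p$ matrix with blocks $E(X_i^TW_iM_jW_iX_i)$, and let $\Gamma_s$ consist of its first $q$ columns. When the errors have finite variance, put

$$
C=E(g_ig_i^T),\qquad D_n=\Gamma_s^TC^{-1}\Gamma_s .
$$

The matrix $D_n^{-1}$ is the efficient covariance for the $r$ scores when $s$ is known. It is no larger than the covariance of the QIF fitted to the true submodel, which uses a subset of these scores. We estimate $D_n$ by $\hat D_n=\hat\Gamma_s^T\bar C^{-1}(\hat\beta)\hat\Gamma_s$, where $\hat\Gamma$ is the sample version of $\Gamma$ at the estimator $\hat\beta$.

## 3. Asymptotic Theory

### 3.1. Errors with finite variance

We impose the following conditions, in which $K$ does not depend on $n$.

(A) For every unit vector $v$, $E\exp(\|X_iv\|^2/K^2)\le2$. In addition,
$$\lambda_{\min}\{E(X_i^TX_i)\}\ge1/K,\qquad P\{\lambda_{\min}(X_iX_i^T)<p/K\}\le Ke^{-p/K}.$$

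(B) On an interval that almost surely contains all the points $X_{ij}^T\beta^*\pm1$, the functions $\mu'$ and $V\circ\mu$ take values in $[1/K,K]$ and have three derivatives bounded by $K$.

(C) $E(e_i\mid X_i)=0$ and $\lambda_{\min}(C)\ge1/K$. There is a random variable $\xi\ge1$, with a fixed law and $E\xi^2<\infty$, such that $P(\|e_i\|>t\mid X_i)\le P(\xi>t)$ for all $t$.

The last part of (A) holds if a fixed fraction of the columns of $X_i$ consist of independent standardized sub-Gaussian entries. Condition (B) covers the linear model, and the logit, probit, and log links with bounded linear predictors. Apart from requiring that no score be redundant, (C) leaves the correlation within a cluster unrestricted.

We call the errors *symmetric* if $e_i$ and $-e_i$ have the same law given $X_i$. Define

$$
\kappa_n=E\min\big(\xi,\sqrt{n/p}\big)^4,\qquad
b_n=\begin{cases}0,&\text{if the errors are symmetric},\\ E\min(\xi,\,p\xi^3/n),&\text{otherwise,}\end{cases}
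$$

and $\rho_n=\sqrt{(\log p)/n}+b_n$. Let $\ell_n=(\log n)^{c_0}$, where $c_0$ is a sufficiently large absolute constant. For large $n$ we require the following.

(D) $\ell_n\le p\le n/\ell_n$, $\ q^2\kappa_n\le n/\ell_n$, and $\ qb_n^2\le1/\ell_n$.

(E) $\lambda_n\ge K_*\rho_n$ for a sufficiently large constant $K_*$, and $\min_{j\in s}|\beta_j^*|\ge(a+1)\lambda_n$.

If $E\xi^\nu<\infty$ with $2\le\nu\le4$, then $\kappa_n=O\{(n/p)^{(4-\nu)/2}\}$. Up to logarithms, the second part of (D) therefore allows $q$ of order $\sqrt n$ under four moments and of order $\sqrt p$ under two. The third part is automatic when $\sqrt n\,b_n\to0$.

**Theorem 1.** *Under* (A)−(E), *with probability tending to 1, $S_n$ has a local minimizer $\hat\beta$ whose support is exactly $s$. It satisfies*
$$
\|\hat\beta-\beta^*\|=O_p\big(\sqrt{q/n}+b_n\big),\qquad \max_j|\hat\beta_j-\beta_j^*|=O_p(\rho_n).
$$

Dominated convergence gives $b_n=o(\sqrt{p/n})$. Thus (E) permits signals of smaller order than $\sqrt{p/n}$, even with only two moments.

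To describe the limiting distribution, write
$$
h_i=g_i^TC^{-1}g_i/n,\qquad \gamma_n=E\{g_i/(1+h_i)\}.
$$

**Theorem 2.** *Under* (A)−(E), *the estimator of Theorem 1 has the following properties, for any deterministic unit vectors $w=w_n\in\mathbf R^q$.*

(1) (*Expansion*) *We have $\|\gamma_n\|=O(b_n)$ and*
$$
w^T(\hat\beta_s-\beta_s^*)=w^TD_n^{-1}\Gamma_s^TC^{-1}(\bar g+\gamma_n)+o_p(n^{-1/2}+b_n). \tag{3.1}
$$

(2) (*Asymptotic normality*) *Suppose that $\sqrt n\,b_n\to0$. If $B_n$ has a fixed number of rows and $B_nB_n^T\to F$, then*
$$
\sqrt nB_nD_n^{1/2}(\hat\beta_s-\beta_s^*)\xrightarrow{d}N(0,F),\qquad
\frac{\sqrt n\,w^T(\hat\beta_s-\beta_s^*)}{(w^T\hat D_n^{-1}w)^{1/2}}\xrightarrow{d}N(0,1). \tag{3.2}
$$

(3) (*Growth rates*) *The condition $\sqrt n\,b_n\to0$ holds in each of these cases:*

- *$E\xi^\nu<\infty$ for some $\nu\in(2,3)$, and $p=O(n^{(\nu-2)/(\nu-1)})$;*
- *$E\xi^3<\infty$ and $p=o(n^{1/2})$;*
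- *the errors are symmetric.*

For example, the rate $n^{1/4}$ is already reached with $7/3$ moments. The range for symmetric errors is the largest possible up to the logarithmic factor, because $\bar C$ is singular when $r>n$.

By (3.1), the bias is that of an estimator giving cluster $i$ the weight $1/(1+h_i)$. Weights of this Student-$t$ form are imposed deliberately in robust moment estimation (Forneron (2023)). Here they are produced by the dimension.

### 3.2. Errors with infinite variance

The implicit weights suggest that symmetric errors need no variance. We replace (C) by the following condition, in which $X_i\beta^*$ is the center of symmetry of $y_i$.

(C′) $\mu(t)=t$, $V\equiv1$, and $e_i=\zeta_iU_i$. The scalar $\zeta_i>0$ is independent of $(X_i,U_i)$ and has a fixed law. For some $\nu\in(0,2)$, $t^\nu P(\zeta_i>t)$ has a positive finite limit as $t\to\infty$. The vector $U_i$ is symmetric given $X_i$, $\|U_i\|\le K$, and $\lambda_{\min}\{E(g_ig_i^T/\zeta_i^2)\}\ge1/K$.

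Multivariate $t$ errors with $\nu<2$ degrees of freedom, independent of the covariates, have this product form. Put $\sigma_n=(n/p)^{1/\nu-1/2}$.

**Theorem 3.** *Assume* (A) *and* (C′), *with $q^2\ell_n\le p\le n/\ell_n$. Suppose that* (E) *holds with $\rho_n=\sigma_n\sqrt{(\log p)/n}$. Then, with probability tending to 1, $S_n$ has a local minimizer $\hat\beta$ whose support is exactly $s$, and the eigenvalues of $\sigma_n^2\hat D_n$ lie between two positive constants. Moreover,*
$$\|\hat\beta-\beta^*\|=O_p\big(\sigma_n\sqrt{q/n}\big),$$
*and the second limit in* (3.2) *holds for any deterministic unit vectors $w$.*

The usual QIF standard errors therefore remain valid, and computing them requires no estimate of $\nu$.

## 4. Examples

In both examples we use the independence working correlation, so that $k=0$. We take $X_i=(\mathbf 1_m,N_i)$, where $N_i$ has independent standard normal entries. The only non-zero coefficient is a fixed intercept $\beta_1^*$. The error $e_i$ has a fixed law and is independent of $N_i$.

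### 4.1. Binary and skewed responses

**Theorem 4.** *In this model, assume* (B), (E), *$Ee_i=0$, $E(\mathbf 1_m^Te_i)^2>0$, and $\ell_n\le p\le n/\ell_n$. Suppose that one of the following holds:*

(i) *$\nu=3$, $E\|e_i\|^3<\infty$, and $E(\mathbf 1_m^Te_i\|e_i\|^2)\ne0$;*

(ii) *$2<\nu<3$, the components of $e_i$ are bounded below, and $t^\nu P(\|e_i\|>t)$ has a positive finite limit.*

*Then $S_n$ has local minimizers with $P(\hat\beta_{s^c}=0)\to1$ and $\sqrt nD_n^{1/2}(\hat\beta_1-\beta_1^*)\xrightarrow{d}N(0,1)$ if and only if $p=o(n^{(\nu-2)/(\nu-1)})$.*

The errors in (ii) have all moments of order below $\nu$. Hence no exponent in Theorem 2(3) can be increased.

Case (i) includes correlated binary responses with common mean $\mu_0\ne1/2$. For these,
$$\|e_i\|^2=m+\frac{1-2\mu_0}{\{\mu_0(1-\mu_0)\}^{1/2}}\,\mathbf 1_m^Te_i,$$
so the third moment in (i) is non-zero. A barrier at $\sqrt n$ parameters is known for Z-estimators (Lin et al. (2024)). Here it occurs with a single non-zero parameter, because the null covariates contribute scores.

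### 4.2. Cauchy responses

Take the linear model with nondegenerate multivariate Cauchy errors. The QIF fitted to the true submodel gives the grand mean of the responses. Its error has the same Cauchy law for every $n$, so it is inconsistent.

Theorem 3 applies with $\nu=1$, $\ell_n\le p\le n/\ell_n$, and $\lambda_n=K_*\sqrt{(\log p)/p}$. The penalized QIF has a local minimizer that removes every null covariate with probability tending to 1. Its estimate of the intercept is asymptotically normal, with standard error of order $\sigma_n/\sqrt n=p^{-1/2}$. The scores of the discarded covariates are what make it consistent.

## 5. Discussion

The number of covariates acts on the penalized QIF as a truncation level. With finite variance, residuals beyond order $\sqrt{n/p}$ are downweighted. This creates a bias for skewed errors, while for symmetric errors the same mechanism gives robustness.

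As in Cho and Qu (2013), the theorems concern a local minimizer and a deterministic tuning parameter. Their conditions are placed on derivatives of $Q_n$ and ours on the data, so the two sets are not formally nested. We do not treat $p<\ell_n$ or $p>n/\ell_n$, and we do not claim that $c_0$ or the condition on $q$ is optimal. Theorem 4 is a statement about this estimator, and other procedures may avoid its bias.

## Appendix: Proofs of Theorems and Lemmas

The lemmas assume (A), (B), (D), and either (C) or (C′). Under (C′), we first divide $y_i$ and $\beta$ by $\sigma_n$, which leaves the values of $Q_n$ unchanged. We then set $b_n=0$ and $\kappa_n=n/p$, so that (D) is the growth condition of Theorem 3.

The letters $K$ and $c$ denote positive constants, and $L$ denotes a constant times an absolute power of $\log n$. Their values may change between occurrences. We choose $c_0\ge2$ so that $L\ell_n^{-1/4}\to0$ for each of the finitely many $L$ below.

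An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-t})$ for every $t$. The vectors $u,u'\in\mathbf R^p$ and $z,z'\in\mathbf R^r$ are deterministic with bounded norm. All bounds, including those on exceptional probabilities, are uniform in these vectors and in $i$. We write $\partial_u$ for the derivative in direction $u$, and $\iota_j$ for the $j$th coordinate vector.

**Truncation.** Under (C), the randomized conditional quantile transform gives copies $\xi_i$ of $\xi$ with $\xi_i\ge\|e_i\|$ and $\xi_i$ independent of $X_i$. Under (C′), $\xi_i=\max(1,K\zeta_i/\sigma_n)$ has these two properties. We regard $\xi_i$ as part of cluster $i$. Put
$$
T=K_0\sqrt{n/p},\qquad \tilde\xi_i=\min(\xi_i,T),\qquad \tau_i=\tilde\xi_i/T .
$$
Given $\epsilon_0>0$, we can choose $K_0\ge1$ so that, for large $n$,
$$
E\tilde\xi_i^2\le K,\qquad E\tilde\xi_i^4\le K\kappa_n,\qquad nP(\xi_i>T)\le\epsilon_0p. \tag{A.1}
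$$
Under (C) this follows from $E\xi^2<\infty$. Under (C′) it follows from $P(\xi_i>t)\le K(\sigma_nt)^{-\nu}$ for $t\ge1$. The constant $\epsilon_0$ is fixed in Lemma 1, before $K_0$.

Let $\omega_i=\max(1,\|e_i\|/T)$, which does not vary with $\beta$, and let $\tilde g_i(\beta)=g_i(\beta)/\omega_i$. Define the sets of outlying clusters $O=\{i:\omega_i>1\}\subset O'=\{i:\xi_i>T\}$.

For $v\in\mathbf R^r$ with blocks $v_j$, write $\|v\|_i^2=\sum_j\|X_iv_j\|^2$. If $\|X_i(\beta-\beta^*)\|\le1$, then (B) gives, for $0\le l\le3$ and all vectors $v,u_1,\ldots,u_l$,
$$
|v^T\partial_{u_1}\cdots\partial_{u_l}\tilde g_i(\beta)|\le K\tilde\xi_i\|v\|_i\prod_{j\le l}\|X_iu_j\|. \tag{A.2}
$$

**A bordered matrix.** The quantity $n-Q_n$ is the residual sum of squares in the regression of 1 on $g_i$. We use a rescaled form of the augmented system for least squares (Björck (1996)). Let $\tilde G(\beta)$ have rows $n^{-1/2}\tilde g_i(\beta)^T$, let $\Omega=\operatorname{diag}(\omega_i)$, and define
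$$
\Phi(\beta)=\begin{pmatrix}\Omega^{-2}&\tilde G(\beta)\\ \tilde G(\beta)^T&0\end{pmatrix},\qquad
f=\begin{pmatrix}\Omega^{-1}\mathbf 1_n\\0\end{pmatrix},\qquad
x=\Phi^{-1}f=\begin{pmatrix}\alpha\\ \sqrt n\,\theta\end{pmatrix}.
$$
At any $\beta$, $\Phi$ is invertible exactly when $\bar C$ is. In that case the lower right block of $\Phi^{-1}$ is $-\bar C^{-1}$, and
$$\theta=\bar C^{-1}\bar g,\qquad \alpha_i=\omega_i(1-g_i^T\theta),\qquad Q_n=n-f^T\Phi^{-1}f.$$
With subscripts on $\Phi$ and $x$ denoting directional derivatives,
$$
x_u=-\Phi^{-1}\Phi_ux,\qquad \partial_uQ_n=x^T\Phi_ux,\qquad
\partial_u\partial_{u'}Q_n=x^T\Phi_{uu'}x+2x_u^T\Phi_{u'}x. \tag{A.3}
$$
Finally, put $\psi=-\nabla Q_n(\beta^*)/(2n)$ and $\hat H=\nabla^2Q_n(\beta^*)/(2n)$.

The first lemma shows that $\Phi$ has a bounded inverse, however large $\|\bar C\|$ may be.

**Lemma 1.** *The following hold w.o.p.:*

(i) *$\sum_i\tilde\xi_i^2\|X_iv\|^2\le Kn\|v\|^2$ for all $v\in\mathbf R^p$;*

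(ii) *$\|\Phi^{-1}\|\le K$;*

(iii) *$z^T\bar C^{-1}z\ge c\|z\|^2$.*

**Proof.** Take fixed weights $0\le t_i\le\bar t$ and a fixed subspace $\mathcal V$. By (A), Chernoff's bound, and a $1/2$-net, with probability at least $1-e^{-t}$,
$$
\sup_{v\in\mathcal V,\ \|v\|=1}\sum_it_i\|X_iv\|^2\le K\Big\{\sum_it_i+\bar t(\dim\mathcal V+t)\Big\}. \tag{A.4}
$$
By (A.1) and Bernstein's inequality, $\sum_i\tilde\xi_i^2\le Kn$ and $|O'|\le2\epsilon_0p$ w.o.p. Condition on the $\xi_i$ and apply (A.4) with $t_i=\tilde\xi_i^2$ and $t=p$. This proves (i), and hence $\|\tilde G\|\le K$.

*Step 1: $\lambda_{\min}(\tilde G^T\tilde G)\ge c$ w.o.p.* The sample second moment matrix of $N\ge r$ independent copies of a sub-Gaussian vector in $\mathbf R^r$ is within $K\sqrt{r/N}$ of its mean, with probability at least $1-2e^{-r}$ (Vershynin (2012, Remark 5.40)).

Under (C), apply this to $g_iI(\xi_i\le t)$. For a large fixed $t$ its second moment matrix is at least $cI$, because $E\xi^2I(\xi>t)\to0$ as $t\to\infty$.

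Under (C′), condition on the $\zeta_i$ and apply it to the vectors $\sigma_ng_i/\zeta_i$ for which $1/K_1<\zeta_i(p/n)^{1/\nu}\le1$. For a large constant $K_1$ there are w.o.p. at least $cK_1^\nu p$ of these. Their clusters lie outside $O$ when $K_0$ is large, and they satisfy $(\zeta_i/\sigma_n)^2\ge n/(K_1^2p)$. This gives the bound.

*Step 2: the outlying rows are well conditioned.* Condition on $O'$. For $J\subset O'$, let $X_J$ stack the $X_i$ with $i\in J$, and put $J'=O'\setminus J$. By (A.4), $\|X_{O'}\|^2\le Kp$ w.o.p.

Given $X_{J'}$, apply (A.4) to $X_J$ on the row space of $X_{J'}$, with $t=2\epsilon_0p$. This space has dimension at most $2m\epsilon_0p$. A union bound over the at most $2^{2\epsilon_0p}$ subsets gives
$$\max_J\|X_JX_{J'}^T\|\le K\sqrt{\epsilon_0}\,p\quad\text{w.o.p.}$$

For any vectors $v_i\in\mathbf R^m$, $i\in O'$, the sum $\sum_{i\ne j}v_i^TX_iX_j^Tv_j$ is four times the average over $J$ of the same sum restricted to $i\in J$, $j\in J'$. This decoupling device is used in Vershynin (2012, Section 5.5). By (A), the diagonal terms are w.o.p. at least $p\|v_i\|^2/K$. For small $\epsilon_0$ it follows that
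$$\Big\|\sum_{i\in O'}X_i^Tv_i\Big\|^2\ge cp\sum_{i\in O'}\|v_i\|^2.$$
For $i\in O$, the first block of $\tilde g_i$ is $TX_i^TW_ie_i/\|e_i\|$. Hence the rows of $\tilde G$ indexed by $O$ satisfy
$$
\|\tilde G_O^Tv\|^2\ge c(T^2p/n)\|v\|^2\quad\text{for all }v, \tag{A.5}
$$
where $c$ does not depend on $K_0$ or on the small constant $\epsilon_0$.

*Step 3: proof of* (ii). Suppose that $\Phi v=\phi$, with $v=(v_1,v_2)$ and $\phi=(\phi_1,\phi_2)$. Then
$$\|v_{1,O^c}\|^2\le v_1^T\Omega^{-2}v_1=v_1^T\phi_1-v_2^T\phi_2\le\|v\|\|\phi\|.$$
The second block equation and (A.5) give $\|v_{1,O}\|\le K(\|\phi\|+\|v_{1,O^c}\|)$. The first block equation and Step 1 give $\|v_2\|\le K(\|\phi\|+\|v_1\|)$. Thus $\|v\|\le K\{\|\phi\|+(\|v\|\|\phi\|)^{1/2}\}$, which implies (ii).

*Step 4: proof of* (iii). Let $\|z\|=1$, and let $\Pi$ project onto the span of $\{g_i:i\in O\}$. By (A.2) and (A.4), $\|\tilde G_Oz\|^2\le K\epsilon_0T^2p/n$ w.o.p., with $K$ independent of $K_0$. For small $\epsilon_0$, (A.5) then gives $\|\Pi z\|^2\le1/2$.

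The vector $v=z-\Pi z$ satisfies $z^Tv\ge1/2$ and $v^T\bar Cv=\|\tilde Gv\|^2\le K$. Now use $z^T\bar C^{-1}z\ge(z^Tv)^2/(v^T\bar Cv)$. ∎

**Lemma 2.** *W.o.p., the first and second derivatives of $\theta$ and $\bar C^{-1}$ in the directions $u,u'$ have norm at most $L$, and*
$$
\|\theta\|\le K/T,\qquad \|\partial_u\theta+\bar C^{-1}\Gamma u\|\le L/T,\qquad
|u^T(\hat H-\Gamma^T\bar C^{-1}\Gamma)u'|\le L/T .
$$

**Proof.** By (A.2) and Lemma 1(i), $\|\Phi_u\|+\|\Phi_{uu'}\|\le L$ w.o.p. Since $\|f\|\le\sqrt n$, differentiating $\Phi^{-1}$ gives the first assertion.

We have
$$\|Eg_iI(i\notin O)\|+\|E\,\partial_ug_iI(i\notin O)+\Gamma u\|\le K/T.$$
Under (C), this follows from $Eg_i=0$, $E\partial_ug_i=-\Gamma u$, and $E\xi I(\xi>T)\le K/T$. Under (C′), the first term vanishes by symmetry. The second is at most $KP(\xi_i>T)$, because $\partial_ug_i$ depends only on $X_i$.

By (A.1) and (A.2), the projections of these two truncated vectors on a unit vector have $l$th absolute moments at most $K^ll!\,T^{l-2}$ for $l\ge2$. Bernstein's inequality and a net argument give, w.o.p.,
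$$
\Big\|\sum_{i\notin O}g_i\Big\|+\Big\|\sum_{i\notin O}\partial_ug_i+n\Gamma u\Big\|\le K(n/T+\sqrt{np}+Tp)\le K\sqrt{np}.
$$

Let $x_0$ have upper block $\{I(i\notin O)\}_{i\le n}$ and lower block zero. Then
$$\|f-\Phi x_0\|^2\le|O|+n^{-1}\Big\|\sum_{i\notin O}g_i\Big\|^2\le Kp.$$
Thus $\|x-x_0\|\le K\sqrt p$, which bounds $\theta$. It also follows that
$$
\|\Phi_ux+(0,\sqrt n\,\Gamma u)\|\le L\sqrt p,\qquad |x^T\Phi_{uu'}x|\le L\sqrt{np},
$$
where the second bound uses $x_0^T\Phi_{uu'}x_0=0$. Substituting in (A.3) proves the remaining assertions. ∎

**Expectations.** Let $\mathcal E$ be the event that Lemma 1(ii) holds and $\max_i\|X_i\|\le n$. From now on we set $\theta,\alpha,\bar C^{-1},\psi$, and $\hat H$, evaluated at $\beta^*$, to zero outside $\mathcal E$. They are then bounded by a power of $n$. A relation that holds w.o.p. between variables with polynomially bounded second moments can be integrated with error $O(n^{-t})$ for every $t$. We omit such errors.

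The first block of $\Gamma$ is $E(X_i^TW_i^2X_i)$, so (A) and (B) place the singular values of $\Gamma$ in $[c,K]$. With $H=E\hat H$, Lemmas 1 and 2 yield
$$
\|H-\Gamma^TE(\bar C^{-1})\Gamma\|\to0,\qquad c\le\lambda_{\min}(H)\le\lambda_{\max}(H)\le K. \tag{A.6}
$$

**Deleting a cluster.** We use the leave-one-out method, familiar in high-dimensional regression (El Karoui (2018)). A superscript minus denotes a quantity computed without cluster $i$, keeping the normalization by $n$ and using the event $\mathcal E$ of the reduced sample. Write $R=(\bar C^-)^{-1}$. The preceding lemmas apply equally after deleting one or two clusters.

The letter $Y$ denotes a variable of the form $K(1+Z)^t$, where $t$ is an absolute constant and $Z\ge0$ has bounded sub-Gaussian norm given $\xi_i$ and the other clusters. Thus $Y\le L$ w.o.p., and each conditional moment of $Y$ is bounded.

Let $\Lambda$ be a matrix or row vector determined by the other clusters. By (A), (A.2), and Jensen's inequality,
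$$
\|X_i\|\le\sqrt p\,Y,\qquad \|\Lambda g_i\|\le\xi_i\|\Lambda\|_FY,\qquad \|\Lambda\tilde g_i\|\le\tilde\xi_i\|\Lambda\|_FY, \tag{A.7}
$$
where $\|\cdot\|_F$ is the Frobenius norm. The last bound also holds for $\partial_u\tilde g_i$ and $\partial_u\partial_{u'}\tilde g_i$.

Put $\pi=\omega_i^{-1}-\tilde g_i^T\theta^-$ and $d=\omega_i^{-2}+\tilde g_i^TR\tilde g_i/n$. The rank-one updating formulas for least squares give, as functions of $\beta$,
$$
\alpha_i=\frac\pi d,\quad \theta=\theta^-+\frac{\alpha_iR\tilde g_i}n,\quad
\bar C^{-1}=R-\frac{R\tilde g_i\tilde g_i^TR}{nd},\quad Q_n=Q_n^-+1-\frac{\pi^2}d. \tag{A.8}
$$
The Schur complement formula gives $1/d=(\Phi^{-1})_{ii}$. Hence $1/d\le K$ at $\beta^*$ w.o.p.

**Lemma 3.** *W.o.p.,*
$$
|\alpha_i-1|\le\tau_iY,\qquad |\alpha_i-1+\tilde g_i^T\theta^-|\le\tau_i^2Y, \tag{A.9}
$$
$$
|nu^T(\psi-\psi^-)-\alpha_i\tilde g_i^TR\Gamma u|\le L\tau_iY,\qquad
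n|u^T(\hat H-\hat H^-)u'|\le L\tilde\xi_i^2Y, \tag{A.10}
$$
$$
|\alpha_i|+\tilde\xi_i\|\theta\|_i\le L,\qquad
|\partial_u\alpha_i|+\tilde\xi_i\|\partial_u\theta\|_i\le L\tilde\xi_i. \tag{A.11}
$$

**Proof.** Apply Lemma 2 to the reduced sample and use (A.7). Since $1-\omega_i^{-1}\le I(\xi_i>T)\le\tau_i^2$,
$$
|\tilde g_i^T\theta^-|\le\tau_iY,\qquad |d-1|\le\tau_i^2Y,\qquad
|\partial_ud|+|\partial_u\partial_{u'}d|\le L\tau_i^2Y,
$$
$$
|\partial_u\pi-\tilde g_i^TR\Gamma u|\le L\tau_iY,\qquad |\partial_u\partial_{u'}\pi|\le L\tilde\xi_iY .
$$
Together with $1/d\le K$, the first line gives (A.9). By (A.8),
$$nu^T(\psi-\psi^-)=\alpha_i\partial_u\pi-\alpha_i^2\partial_ud/2,$$
which gives the first part of (A.10). Differentiating $\pi^2/d$ twice gives the second.

Next, $\partial_u\alpha_i=(\partial_u\pi-\alpha_i\partial_ud)/d$ is at most $L\tilde\xi_i$ in absolute value. The formula for $\theta$ in (A.8) gives
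$$\|\theta\|_i\le(T^{-1}+\tilde\xi_ip/n)Y\le Y/T,\qquad \|\partial_u\theta\|_i\le L(1+\tilde\xi_i^2p/n)\le L.$$
This proves (A.11). ∎

**Lemma 4.** *We have*
$$
\operatorname{var}(u^T\psi)\le\frac Kn,\qquad
\operatorname{var}\{u^T(\psi-\Gamma^T\theta)\}=o(n^{-1}),\qquad
\operatorname{var}(z^T\bar C^{-1}z')\le\frac{K\kappa_n}n .
$$
*Let $\mathcal U$ be a deterministic set of at most $3p$ vectors of bounded norm. With probability tending to 1,*
$$
\max_{u\in\mathcal U}|u^T(\psi-E\psi)|\le K\sqrt{\frac{\log p}n},\qquad
\max_{u\in\mathcal U,\,j\le p}|u^T(\hat H-H)\iota_j|\le L\sqrt{\frac{\kappa_n}n}.
$$

**Proof.** For a square-integrable statistic $\varphi$, the inequality of Efron and Stein (1981) gives $\operatorname{var}\varphi\le\sum_iE(\varphi-\varphi^-)^2$. By (A.8)−(A.10), the increments of the three statistics are w.o.p. bounded by $\tilde\xi_iY/n$, $L\tau_iY/n$, and $\tilde\xi_i^2Y/n$, respectively. The variance bounds follow from (A.1) and $L/T\to0$.

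For the maxima we use the inequality of Dzhaparidze and van Zanten (2001). For square-integrable martingale differences $\eta_i$, $t,v>0$, and $b\ge0$, it states that
$$
P\Big[\Big|\sum_i\eta_i\Big|\ge t,\ \sum_i\{E(\eta_i^2\mid\mathcal F_{i-1})+\eta_i^2I(|\eta_i|>b)\}\le v\Big]\le2\exp\Big\{-\frac{t^2}{2(v+bt/3)}\Big\}.
$$
Let $\mathcal F_i$ be generated by the first $i$ clusters. The martingale differences of $\varphi-E\varphi$ are
$$\eta_i=E(\varphi-\varphi^-\mid\mathcal F_i)-E(\varphi-\varphi^-\mid\mathcal F_{i-1}).$$
By Markov's inequality, exceptional events contribute at most 1, w.o.p., to the first two conditional moments of $|\varphi-\varphi^-|$.

For $\varphi=nu^T\psi$, we therefore have $|\eta_i|\le LT$ and $E(\eta_i^2\mid\mathcal F_{i-1})\le K$ w.o.p. Take $b=LT$, $v=Kn$, and $t$ a large multiple of $\sqrt{n\log p}$. Since $p\ge\ell_n$, we have $bt=o(n)$. A union bound proves the first assertion.

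For $\varphi=nu^T\hat H\iota_j$, we have $\eta_i^2+E(\eta_i^2\mid\mathcal F_{i-1})\le L(\tilde\xi_i^4+\kappa_n)$ w.o.p. The event $\sum_i\tilde\xi_i^4\le n\kappa_n\log n$ has probability tending to 1 and does not involve $u$ or $j$. On this event, take $b=0$, $v=Ln\kappa_n$, and $t=\sqrt v\log n$, and use a union bound again. ∎

**Lemma 5.** (i) *If the errors are symmetric, then $E\theta=0$ and $E\psi=0$.*

(ii) *Under* (C), *$E\|(\bar C^{-1}-C^{-1})z\|^2\to0$ and $\operatorname{var}\{z^T(\theta-C^{-1}\bar g)\}=o(n^{-1})$.*

(iii) *Under* (C), *$\|\gamma_n\|\le Kb_n$ and $\|E\psi-\Gamma^TC^{-1}\gamma_n\|=o(1)\,b_n$.*

**Proof.** (i) We condition on everything except the signs, as in Efron (1969) and Boot and Ligtenberg (2025). Write $e_i=\varsigma_ie_i^\circ$, where the $\varsigma_i$ are independent random signs, independent of all the $(X_j,e_j^\circ)$. The event $\mathcal E$ does not depend on the signs.

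Let $G$ have rows $\varsigma_ig_i^T$, which are free of the signs, and put $G^+=(G^TG)^{-1}G^T$. On $\mathcal E$,
$$\theta=G^+\varsigma,\qquad 1-g_i^T\theta=\varsigma_i\{(I-GG^+)\varsigma\}_i.$$
In particular $E\theta=0$. The vector $\partial_ug_i$ is affine in $\varsigma_i$. Hence $\partial_uQ_n=2\sum_i(1-g_i^T\theta)\theta^T\partial_ug_i$ is the sum of an odd function of $\varsigma$ and a term $2\varsigma^T(I-GG^+)G'G^+\varsigma$, where $G'$ is free of the signs. That term has conditional mean $2\operatorname{tr}\{G^+(I-GG^+)G'\}=0$.

(ii) Put $v=C^{-1}z$, so that $(\bar C^{-1}-C^{-1})z=\bar C^{-1}(C-\bar C)v$ on $\mathcal E$. Split $\bar C=\bar C_1+\bar C_2$ according to whether $\xi_i\le t$ or $\xi_i>t$. Then
$$
E\|(\bar C_1-E\bar C_1)v\|^2\le Kt^4p/n,\qquad \|E\bar C_2\|\le KE\xi^2I(\xi>t).
$$
Since $0\preceq\bar C_2\preceq\bar C$, we also have $\|\bar C^{-1}\bar C_2v\|^2\le Kv^T\bar C_2v$. Letting $n\to\infty$ and then $t\to\infty$ proves the first assertion.

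By (A.8) and (A.9), w.o.p.,
$$
|nz^T(\theta-\theta^-)-z^TC^{-1}\tilde g_i|\le\tilde\xi_i\{\tau_i+\|(R-C^{-1})z\|\}Y .
$$
Moreover, $|z^TC^{-1}(g_i-\tilde g_i)|\le\xi_iI(\xi_i>T)Y$ always. Both bounds tend to zero in mean square, by dominated convergence and the first assertion for the reduced sample. The Efron–Stein inequality now gives the variance bound.

(iii) For symmetric errors $\gamma_n=0$, and (i) applies. Otherwise,
$$b_n\asymp E\xi_i\tau_i^2,\qquad b_n\ge p/n,\qquad b_n^2=o(p/n).$$
Let $\hat h=g_i^TRg_i/n$. By (A.7), both $h_i/(1+h_i)$ and $\hat h/(1+\hat h)$ are at most $\tau_i^2Y$. Since $\gamma_n=-E\{g_ih_i/(1+h_i)\}$, this gives $\|\gamma_n\|\le Kb_n$.

We first compute $E\theta$. We have $\bar C^{-1}g_i=Rg_i/(1+\hat h)$ w.o.p., and both sides have norm at most $K\sqrt n$. By exchangeability and $E(Rg_i)=0$,
$$Ez^T\theta=-E\{z^TRg_i\,\hat h/(1+\hat h)\}.$$
By (ii), replacing $z^TR$ with $z^TC^{-1}$ changes this by at most $Kb_nE\|(R-C^{-1})z\|=o(b_n)$. In addition, w.o.p.,
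$$
\Big|\frac{\hat h}{1+\hat h}-\frac{h_i}{1+h_i}\Big|\le\frac{|\tilde g_i^T(R-C^{-1})\tilde g_i|}{nd}\le\tau_i^2Y\frac{\|R-C^{-1}\|_F}{\sqrt p},
$$
and $E\|R-C^{-1}\|_F^2=o(p)$ by (ii). It follows that
$$
\|E\theta-C^{-1}\gamma_n\|=o(b_n),\qquad E\|\theta-C^{-1}\bar g\|^2=o(p/n). \tag{A.12}
$$
The second statement uses the first and the variance bound in (ii), summed over coordinates. Both also hold for the reduced sample.

Now write $\dot g=\partial_u\tilde g_i$. By (A.3) and exchangeability, $-Eu^T\psi=E(\alpha_i\theta^T\dot g)$. Substituting (A.8) and (A.9), and using the independence of the clusters, gives
$$
-Eu^T\psi=(E\theta^-)^TE\dot g+\operatorname{tr}\big[\{ER/n-E\theta^-(\theta^-)^T\}E(\dot g\tilde g_i^T)\big]+O(E\tau_i^3).
$$
The last term is $O(b_n/T)$. Since $\|E\dot g+\Gamma u\|\to0$, the first term is $-u^T\Gamma^TC^{-1}\gamma_n+o(b_n)$.

By (ii) and (A.12), both $ER/n$ and $E\theta^-(\theta^-)^T$ are within $o(p/n)$ of $C^{-1}/n$ in trace norm. Also $\|E(\dot g\tilde g_i^T)\|\le K$ by (A.2). The middle term is therefore $o(p/n)=o(b_n)$. ∎

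Let $\mathcal B=\{\delta\in\mathbf R^p:\delta_{s^c}=0,\ \|\delta\|\le\ell_n^{-1/4}q^{-1/2}\}$.

**Lemma 6.** *W.o.p., for all $\delta\in\mathcal B$, we have $\max_i\|X_i\delta\|+\|\Phi^{-1}(\beta^*+\delta)-\Phi^{-1}\|\le L\ell_n^{-1/4}$ and*
$$
|\partial_uQ_n(\beta^*+\delta)/(2n)+u^T\psi-u^T\hat H\delta|\le L\|\delta\|^2 .
$$

**Proof.** Consider a symmetric matrix $\Psi$, partitioned like $\Phi$, with zero diagonal blocks. Say that it has *size* $(t_i)$ if the $i$th row of its upper right block, applied to any $v$, is at most $n^{-1/2}\tilde\xi_it_i\|v\|_i$ in absolute value.

For any vector $(\alpha',\sqrt n\theta')$, Lemma 1(i) and the Cauchy–Schwarz inequality give
$$
\|\Psi(\alpha',\sqrt n\theta')\|^2\le K\sum_it_i^2\{\tilde\xi_i^2\|\theta'\|_i^2+(\alpha_i')^2\}.
$$
Hence $\|\Psi\|\le K\max_it_i$. By (A.11), we also have
$$
\|\Psi x\|^2+\|\Psi x_u\|^2\le L\sum_i\tilde\xi_i^2t_i^2,\qquad
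|x^T\Psi x|+|x_u^T\Psi x|\le L\sum_i\tilde\xi_it_i. \tag{A.13}
$$

Put $\beta=\beta^*+\delta$, $\Delta=\Phi(\beta)-\Phi$, and $\Delta_u=\Phi_u(\beta)-\Phi_u$. W.o.p., $\max_i\|X_i\delta\|\le L\sqrt q\|\delta\|$ on $\mathcal B$. By (A.2) and Taylor's theorem:

- $\Delta$ and $\Delta_u$ have size $(L\|X_i\delta\|)$;
- $\Delta-\Phi_\delta$ and $\Delta_u-\Phi_{u\delta}$ have size $(L\|X_i\delta\|^2)$;
- $\|\Phi_u(\beta)\|\le L$.

The first assertion follows from the resulting bound on $\|\Delta\|$ and Lemma 1(ii).

Let $\check x=x(\beta)-x$. Then $\check x=-\Phi^{-1}(\beta)\Delta x=-\Phi^{-1}\Delta(x+\check x)$. By (A.13) and Lemma 1(i), the vectors $\Delta x$, $\Delta x_u$, $\Delta_ux$, and $\check x$ all have norm at most $L\sqrt n\|\delta\|$. From (A.3) we obtain the identity
$$
\begin{aligned}
\partial_uQ_n(\beta)-\partial_uQ_n-\partial_u\partial_\delta Q_n
={}&x^T(\Delta_u-\Phi_{u\delta})x+2x_u^T(\Delta-\Phi_\delta)x\\
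&+2x_u^T\Delta\check x+2x^T\Delta_u\check x+\check x^T\Phi_u(\beta)\check x .
\end{aligned}
$$
The first two terms are bounded by $Ln\|\delta\|^2$ through (A.13) and Lemma 1(i). The norm bounds just obtained give the same for the last three. ∎

**Proof of Theorem 1.** We construct a minimizer on the true support and then check the null coordinates, as in Fan and Lv (2011). Identify vectors in $\mathbf R^q$ with their extensions by zero. Let $\mathcal U$ consist of
$$\iota_j\ \text{ and }\ H_{ss}^{-1}\iota_j\quad(j\in s),\qquad \iota_j-H_{ss}^{-1}H_{sj}\quad(j\notin s),\qquad H_{ss}^{-1}w,$$
where $w$ is a given unit vector. Their norms are bounded by (A.6). By Lemmas 4 and 6, with probability tending to 1, for all $u\in\mathcal U$ and $\delta\in\mathcal B$,
$$
|\partial_uQ_n(\beta^*+\delta)/(2n)+u^T\psi-u^TH\delta|\le L\big(\sqrt{q\kappa_n/n}+\|\delta\|\big)\|\delta\|. \tag{A.14}
$$
Taking $u=\iota_j$ for $j\in s$, and using (D) and (A.6), we obtain on $\mathcal B$
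$$
\delta^T\nabla Q_n(\beta^*+\delta)/(2n)\ge c\|\delta\|^2-\|\psi_s\|\|\delta\|.
$$
Hence every minimizer or stationary point $\hat\delta$ of $Q_n(\beta^*+\cdot)$ on $\mathcal B$ satisfies
$$\|\hat\delta\|\le\|\psi_s\|/c=O_p\big(\sqrt{q/n}+b_n\big),$$
where the last step uses Lemmas 4 and 5. By (D), $\sqrt q(\sqrt{q/n}+b_n)\le2\ell_n^{-1/2}$. With probability tending to 1, a minimizer is therefore interior to $\mathcal B$ and stationary in the coordinates $s$. Set $\hat\beta=\beta^*+\hat\delta$ for such a minimizer.

At $\hat\delta$, (D) shows that the right side of (A.14) is $O_p(L\ell_n^{-1/2})(n^{-1/2}+b_n)$. Taking $u=H_{ss}^{-1}w$ gives
$$
w^T\hat\delta_s=w^TH_{ss}^{-1}\psi_s+o_p(n^{-1/2}+b_n). \tag{A.15}
$$
This holds for any stationary point in $\mathcal B$.

By Lemmas 4 and 5, $\max_{u\in\mathcal U}|u^T\psi|\le K\rho_n$ with probability tending to 1. For $u=H_{ss}^{-1}\iota_j$, (A.14) then bounds $\hat\delta_j$. For $u=\iota_j-H_{ss}^{-1}H_{sj}$, we have $u^TH\hat\delta=0$ and $\partial_uQ_n(\hat\beta)=\partial_{\iota_j}Q_n(\hat\beta)$. Thus, with probability tending to 1,
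$$
\max_{j\in s}|\hat\delta_j|\le K\rho_n,\qquad \max_{j\notin s}|\partial_{\iota_j}Q_n(\hat\beta)|\le Kn\rho_n. \tag{A.16}
$$

Take $K_*>K$. Then $|\hat\beta_j|>a\lambda_n$ for $j\in s$, so the penalty on these coordinates is locally constant. By continuity, $|\partial_{\iota_j}Q_n|<n\lambda_n$ near $\hat\beta$ for $j\notin s$. For all $\beta$ near $\hat\beta$, it follows that $S_n(\beta)\ge S_n(\beta_s,0)\ge S_n(\hat\beta)$. ∎

**Proof of Theorem 2.** Lemmas 4 and 5 give
$$u^T\psi=u^T\Gamma^TC^{-1}(\bar g+\gamma_n)+o_p(n^{-1/2}+b_n).$$
By (A.6) and Lemma 5(ii), the deterministic matrices $H_{ss}$ and $D_n$ satisfy $\|H_{ss}-D_n\|\to0$. Substituting in (A.15) proves (3.1).

The vector $B_nD_n^{-1/2}\Gamma_s^TC^{-1}g_i$ has mean zero and covariance $B_nB_n^T$. Its norm is at most $\xi_iY$, so its squared norm is uniformly integrable. The Lindeberg–Feller theorem gives the first limit in (3.2).

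The second limit follows once we show that
$$\|\hat D_n-H_{ss}\|=o_p(1). \tag{A.17}$$
Bernstein's inequality, a net argument, and Lemma 1(i) give $\|\hat\Gamma-\Gamma\|\le K(\sqrt{p/n}+\max_i\|X_i\hat\delta\|)$ w.o.p. By Lemma 6, this bound and $\|\bar C^{-1}(\hat\beta)-\bar C^{-1}\|$ are $o_p(1)$. Lemma 4 gives
$$E\|\Gamma_s^T(\bar C^{-1}-E\bar C^{-1})\Gamma_s\|_F^2\le Kq^2\kappa_n/n\to0.$$
Together with (A.6), these bounds prove (A.17), under either (C) or (C′).

For part (3), put $t=\sqrt{n/p}$. If $2<\nu<3$, dominated convergence gives
$$t^{\nu-1}b_n\le E\big[\xi^\nu\min\{(t/\xi)^{\nu-1},(\xi/t)^{3-\nu}\}\big]\to0,$$
and the assumed growth of $p$ makes $\sqrt n\,t^{1-\nu}$ bounded. With three moments, $b_n\le(p/n)E\xi^3$. For symmetric errors $b_n=0$. ∎

**Proof of Theorem 3.** The construction in the proof of Theorem 1 applies to the rescaled model. It gives $\|\hat\delta\|=O_p(\sqrt{q/n})$, and gives (A.16) with $\sqrt{(\log p)/n}$ in place of $\rho_n$. Returning to the original scale multiplies $\hat\delta$ by $\sigma_n\ge1$ and divides the gradient by $\sigma_n$. The assumed form of (E) then gives the local minimizer, its support, and its rate as before.

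The same change of scale divides $\hat D_n$ by $\sigma_n^2$, so the claim about its eigenvalues follows from (A.6) and (A.17). The studentized statistic is unchanged, and we study it in the rescaled model.

Let $z=\Gamma_sH_{ss}^{-1}w$. By (A.15), Lemma 4, and Lemma 5(i),
$$
\sqrt n\,w^T\hat\delta_s=\sqrt n\,z^T\theta+o_p(1)=n^{-1/2}\sum_iz^T\bar C^{-1}g_i+o_p(1).
$$
Condition on everything except the signs of the errors. The matrix $\bar C$ is then fixed, and the sum is a linear combination of independent random signs. By Lemma 4 and (A.6), its conditional variance is
$$z^T\bar C^{-1}z=w^TH_{ss}^{-1}w+o_p(1).$$
By (A.8), $\bar C^{-1}g_i=R\tilde g_i/(\omega_id)$. Every coefficient is therefore w.o.p. at most $LT/\sqrt n\le L/\sqrt p$, which tends to zero. The conditional Lindeberg theorem and (A.17) give the normal limit. ∎

**Proof of Theorem 4.** Write $\varepsilon_i=\mathbf 1_m^Te_i$. Here $W_i=w_0I$ for a constant $w_0>0$, and
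$$
\Gamma=mw_0^2I,\qquad C=w_0^2\operatorname{diag}(E\varepsilon_i^2,\ E\|e_i\|^2I_{p-1}),\qquad
h_i=\frac1n\Big(\frac{\varepsilon_i^2}{E\varepsilon_i^2}+\frac{\|e_i\|^2\chi^2_{p-1}}{E\|e_i\|^2}\Big),
$$
where the chi-squared variable is independent of $e_i$. Conditions (A) and (C) hold with $\xi=\max(1,\|e_i\|)$. Condition (D) holds because $q=1$, $\kappa_n=o(n/p)$, and $b_n^2=o(p/n)$. Expansion (3.1) becomes
$$
mw_0(\hat\beta_1-\beta_1^*)=\frac1n\sum_i\varepsilon_i-\vartheta_n+o_p(n^{-1/2}+b_n),\qquad
\vartheta_n=E\frac{\varepsilon_ih_i}{1+h_i}. \tag{A.18}
$$

In case (i), $b_n\asymp p/n$. Since $\chi^2_{p-1}/p\to1$ in mean and $h_i\to0$ in probability,
$$(n/p)\vartheta_n\to E(\varepsilon_i\|e_i\|^2)/E\|e_i\|^2\ne0.$$

In case (ii), $b_n\asymp(p/n)^{(\nu-1)/2}$ and $\varepsilon_i\ge\|e_i\|-K$. The event $\varepsilon_i<0$ therefore contributes $O(p/n)=o(b_n)$ to $\vartheta_n$. On the event $\{\|e_i\|>\sqrt{n/p},\ \chi^2_{p-1}\ge p/2\}$ we have $h_i/(1+h_i)\ge c$, so this event contributes at least $cb_n$.

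In both cases, $|\vartheta_n|\asymp b_n\asymp(p/n)^{(\nu-1)/2}$. The stated growth condition is thus equivalent to $\sqrt n\,b_n\to0$, and Theorem 2 proves that it is sufficient.

Conversely, take local minimizers with the two stated properties. With probability tending to 1, they lie in $\beta^*+\mathcal B$ and satisfy $|\hat\beta_1|>a\lambda_n$. They are then stationary points of $Q_n$ in the first coordinate, so (A.15) and (A.18) apply to them. If $\sqrt n\,b_n$ does not tend to zero, then along a subsequence $\sqrt n(\hat\beta_1-\beta_1^*)$ either diverges or has a normal limit with non-zero mean. This contradicts the assumed limit. ∎
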